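# Finite connectivity can raise the error exponent of low-density parity-check codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare regular binary Gallager codes with their infinite-connectivity limit, under optimal decoding, on memoryless channels that carry one or more code bits per use. Between the critical rate and the uniform-input mutual information, and under one non-degeneracy condition, we determine the sign and order of the correction to the expurgated average exponent at large row weight. It is negative on binary-input channels, but it can be positive with two bits per use. For suitably labelled four-level modulation in Gaussian noise, at weak signal and in a range of rates, almost every Gallager code of large odd row weight has a larger exponent than almost every random linear code. We also construct a channel with this property for each fixed odd row weight $k$ and column weight $3\le j<k$.

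## 1. Introduction

The sparseness of a low-density parity-check (LDPC) code is usually regarded as a cost, accepted in return for fast decoding. Under optimal decoding, dense random parity checks set the standard that sparse ones try to approach.

Skantzos, van Mourik, Saad and Kabashima [1] examined this picture with the replica method on the binary symmetric channel (BSC). They found that the exponent at finite connectivity never exceeds the one at infinite connectivity, and that Gallager codes improve steadily towards that limit.

Rigorous work has pointed the same way. Gallager [2] and Miller and Burshtein [3] bounded the error probability of LDPC ensembles on symmetric channels. Bennatan and Burshtein [4] showed that LDPC codes with random cosets come arbitrarily close to the random-coding exponent on general discrete channels. That exponent is tight for the average random code [5] and, on suitable channels, for the average linear code [6]. For asymmetric channels, Gabidulin [7] bounded the error probability of linear codes, and Wang, Kulkarni and Poor [8] compared linear and coset LDPC ensembles under iterative decoding. We know of no earlier proof that a regular ensemble is more reliable than its dense limit above the critical rate.

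In this paper we determine how far the ordering found in [1] extends. We keep the regular binary codes, but allow an arbitrary memoryless channel with $m$ bits per input symbol, as in bit-interleaved modulation [9]. Two numbers decide the matter. Errors are dominated by atypical transmitted words of magnetisation $a$, and by competitors that have overlap $b$ with them. A check of weight $k$ accepts such a word with probability about $(1+a^k)/2$, whereas a dense check accepts it with probability $1/2$. If $a<0$ and $k$ is odd, sparse checks therefore remove vulnerable words. They also favour the competitors, at order $b^k$. Theorem 3 shows that for large odd $k$ the first effect wins exactly when $a\le-b$.

This gain should be distinguished from shaping, in which a code is designed to use good input symbols more often. Here nothing is adapted to the channel. The checks are placed at random, and only the large deviations of the codeword composition change. A related use of parity constraints to improve on independent choices occurs in perfect hashing [10, 11].

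Section 2 fixes the notation and treats dense codes. Section 3 gives matching bounds at large connectivity, and section 4 evaluates them for binary-input and Gaussian channels. Section 5 treats fixed connectivity, and section 6 contains a discussion.

## 2. Definitions

Bits are written as spins $\pm1$, and logarithms are natural. The magnetisation of $x\in\{\pm1\}^n$ is $\mu(x)=n^{-1}\sum_i x_i$. To a pair of words we associate
$$\mu=\mu(x),\qquad \mu'=\mu(x'),\qquad c=\mu(xx'),$$
where the product is taken bitwise.

We use the original $(k,j)$ ensemble of Gallager [2]. It consists of $j$ independent *layers*, each a uniformly random partition of the $n$ positions into blocks of size $k$. The code $C$ contains the words with $\prod_{i\in B}x_i=1$ for every block $B$. There are $M=rn$ checks, where $r=j/k<1$. In the *dense* ensemble, each of $M$ checks contains each position independently with probability $1/2$.

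The channel $W(y|x)$ has input alphabet $\{\pm1\}^m$ and an arbitrary output space. A word is sent as $N=n/m$ consecutive symbols. The design rate is $R=m(1-r)\log2$ per channel use, so $|C|\ge e^{NR}$.

Two conventions remove trivial degeneracies. Constant words are not sent. The decoder outputs a codeword, and we count $-x$ as a correct answer for $x$; for Gallager codes this matters only when $k$ is even. Let $P_e(C)$ be the least error probability for a uniformly chosen transmitted word, and let $P_e(C|x)$ be the error probability of that optimal decoder when $x$ is sent.

As in [3], rare codes of small distance are expurgated. Let $\mathcal G$ be the event that the minimum distance is at least $\delta n$, for a small fixed $\delta>0$. The *average error exponent* is
$$E_{k,j}=-\lim_{N\to\infty}\frac1N\log \mathbb E[P_e(C)\mid\mathcal G].$$
We do not assume that the limit exists: all bounds hold for both the upper and the lower limit. A statement about *almost every* code holds with probability tending to one as $N\to\infty$, with an arbitrarily small slack in the exponent.

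### 2.1. The tilted channel

For $\rho\ge0$ put $s=1/(1+\rho)$ and
$$A(y)=2^{-m}\sum_xW(y|x)^s,\qquad E_0(\rho)=-\log\int A(y)^{1+\rho}dy .$$
Define the probability law
$$V(x,y)=e^{E_0(\rho)}\,2^{-m}\,W(y|x)^sA(y)^\rho .$$
Its input marginal $\pi$ has full support. Write $D_\rho=\mathbb E_V\log[V(Y|X)/W(Y|X)]$. Direct differentiation gives
$$E_0'=m\log2-H_V(X|Y),\qquad E_0-\rho E_0'=m\log2-H(\pi)+D_\rho. \tag{1}$$

The function $E_0$ is smooth, and $E_0''<0$ unless $E_0$ is linear [12]. The uniform-input mutual information is $I=E_0'(0)$, and the critical rate is $R_{cr}=E_0'(1)$. For $R_{cr}<R<I$ there is a unique $\rho\in(0,1)$ with $E_0'(\rho)=R$, and we set
$$E_\infty(R)=E_0(\rho)-\rho R .$$
This is the random-coding exponent for uniform inputs, and $E_\infty'(R)=-\rho$.

Let $h_i(y)=\mathbb E_V[X_i\mid Y=y]$ be the posterior mean of the $i$th bit of a symbol. The two order parameters are
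$$a=\frac1m\sum_{i=1}^m\mathbb E_V\,h_i(Y),\qquad b=\frac1m\sum_{i=1}^m\mathbb E_V\,h_i(Y)^2. \tag{2}$$
Both are smooth in $\rho$, and $b\ge a^2$. If $R_{cr}<I$ then $b<1$, since $b=1$ would make $Y$ determine $X$ and $E_0$ linear.

### 2.2. Infinite connectivity

Both results of this subsection are standard; the first is Haroutunian's change of measure [13]. Fix $\rho\ge0$, and let $T$ be the set of words with a given symbol composition $\pi+O(1/N)$. If $X$ is uniform on $S\subseteq T$ and $Y$ is obtained from $X$ through $V(y|x)$, then (1) gives
$$H(X|Y)\ge\log|S|-NI_V(X;Y)-o(N)=\log\frac{|S|}{|T|}+N\big(m\log2-E_0'(\rho)\big)-o(N). \tag{3}$$

**Lemma 1.** *Let $(C,X)$ be random with $X\in T\cap C$, and let $Y$ be obtained from $X$ through $V(y|x)$. Suppose that $H(X|Y,C)\ge\epsilon N$ for a fixed $\epsilon>0$. Then, for any event $\mathcal A$ determined by $(C,X)$ whose probability tends to one,*
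$$\mathbb E[1_{\mathcal A}P_e(C|X)]\ge e^{-ND_\rho-o(N)} .$$

*Proof.* By Fano's inequality for lists of size two, the decoder fails on $Y$ with probability bounded away from zero. By the law of large numbers, $\sum_t\log[V(Y_t|X_t)/W(Y_t|X_t)]\le ND_\rho+o(N)$ with probability tending to one. Intersect these two events with $\mathcal A$ and change the channel back to $W$. ∎

**Proposition 2.** *If $E_0'(\rho)<R$ for some $\rho$, almost every dense code has exponent at most $\sup_{\rho\ge0}[E_0(\rho)-\rho R]$. For $R_{cr}<R<I$, almost every dense code has exponent $E_\infty(R)$.*

*Proof.* Take $\rho$ with $E_0'(\rho)<R$. Then $|T|2^{-M}$ is exponentially large. Distinct words of $T$ belong to $C$ pairwise independently, so almost every code has $|T\cap C|\ge|T|2^{-M-1}$. Almost every code also has $|C|=e^{NR}$.

By (3), Lemma 1 applies to a uniform word of $T\cap C$. By (1), the exponent is at most $E_0(\rho)-\rho E_0'(\rho)$. Decreasing $\rho$ to the infimum of the permitted values proves the first claim. The matching lower bound is Gallager's random-coding bound [12], which needs only pairwise independence, followed by Markov's inequality. ∎

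## 3. Average error exponent – large connectivity

**Theorem 3.** *Fix a channel and a rational $r$ with $R_{cr}<R<I$. Evaluate $a$ and $b$ at the solution of $E_0'(\rho)=R$, assume $b>0$, and put $\lambda=\max(|a|,b)<1$. For every sufficiently small fixed $\delta>0$, as $k\to\infty$ with $j=rk$,*
$$\frac\rho6\,b^k-o(\lambda^k)\;\le\;\frac{E_\infty(R)-E_{k,j}}{mr}-(1+\rho)a^k\;\le\;\rho\,b^k+o(\lambda^k). \tag{4}$$
*For large $k$, almost every code belongs to $\mathcal G$ and has exponent at least $E_{k,j}$.*

**Corollary 4.** *Under these assumptions, the following hold for all large $k$.*

1. *If $k$ is odd and $a\le-b$, then $E_{k,j}>E_\infty(R)$. Almost every Gallager code then has a larger exponent than almost every dense code.*
2. *If $k$ is even or $a>-b$, then $E_{k,j}<E_\infty(R)$.*
3. *If $|a|>b$, then $E_{k,j}-E_\infty(R)\sim-(1+\rho)\,mr\,a^k$.*

The corollary follows by comparing the terms in (4). When $a<-b$ and $r$ has odd denominator, the exponent thus oscillates about its limit with the parity of $k$.

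In the proof, $\lesssim$ hides a factor polynomial in $n$, and $N\to\infty$ is taken before $k\to\infty$. A number is *close* to $a$ or $b$ if the difference is exponentially small in $k$. By the mean value theorem, its $k$th power then differs from $a^k$ or $b^k$ by $o(\lambda^k)$.

### 3.1. Words and pairs of words

Let $z$ be a word over a finite alphabet $\mathcal Z$, with empirical law $\tau$. For a symmetric function $f\ge0$ on $\mathcal Z^k$, a random layer satisfies
$$\mathbb E\prod_Bf(z_B)\le(n+1)^{|\mathcal Z|}\big(\mathbb E_{\tau^{\otimes k}}f\big)^{n/k}. \tag{5}$$
Indeed, $n$ independent samples from $\tau$ have empirical law $\tau$ with probability at least $(n+1)^{-|\mathcal Z|}$. Given this event, they form a uniform rearrangement of $z$.

Write $p_1=\mathbb P(x\in C)$ and $p_2=\mathbb P(x,x'\in C)$. Applying (5) to the parity indicators gives
$$p_1\lesssim\Big(\frac{1+\mu^k}2\Big)^M,\qquad p_2\lesssim\Big(\frac{1+\mu^k+\mu'^k+c^k}4\Big)^M. \tag{6}$$

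**Lemma 5.** *Let $a'$ be close to $a$. Let $x$ have an even number of negative spins and magnetisation $a'+O(1/n)$. Then*
$$M^{-1}\log p_1\ge-\log2+a^k-o(\lambda^k). \tag{7}$$
*For small fixed $\delta$ and large $k$, both $\mathbb P(\mathcal G)$ and $\mathbb P(\mathcal G\mid x\in C)$ tend to one.*

*Proof.* Take $k$ independent spins of mean $t$ and condition on their product being $1$. Each spin then has mean
$$\frac{t+t^{k-1}}{1+t^k}=t+\frac{t^{k-1}(1-t^2)}{1+t^k}.$$
By the intermediate value theorem, this equals $a'$ for some $t$ close to $a$.

A word of $n$ independent spins of mean $t$ satisfies a given layer with probability $((1+t^k)/2)^{n/k}$. Given that it does, the local central limit theorem shows that it has the magnetisation of $x$ with probability of order $n^{-1/2}$. A uniform rearrangement of $x$ therefore satisfies the layer with probability $\gtrsim((1+t^k)/2)^{n/k}$. This proves (7).

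Next, condition on $x\in C$. The layers remain independent, and each is invariant under permutations that preserve $x$. Each sign occurs in $x$ at least $\zeta n$ times, where $\zeta=(1-|a|)/3$. Put $\xi=\zeta/32$.

Consider a set of $w\le\xi n/k$ positions. By invariance, we may fix the layer and choose these positions one at a time, at random within their sign classes. For the set to meet every block evenly, at least $w/2$ positions must fall in a block already met. Each does so with conditional probability at most $2kw/(\zeta n)$. The set therefore satisfies the layer with probability at most $(8kw/(\zeta n))^{w/2}$. The expected number of codewords of these weights is at most
$$\sum_{1\le w\le\xi n/k}\left[\frac{8ek}\zeta\Big(\frac{8kw}{\zeta n}\Big)^{j/2-1}\right]^w. \tag{8}$$
For large $k$ the bracket is at most $1/2$, and for each fixed $w$ it tends to zero. Hence the sum tends to zero.

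For $\xi n/k\le w\le\delta n$, let $x'$ differ from $x$ in the given $w$ positions. Then $c^k\le e^{-2\xi}$, and $|\mu'|$ is bounded away from one if $\delta$ is small. By (6) and (7),
$$p_2/p_1\lesssim\left(\frac{1+e^{-2\xi}+o_k(1)}2\right)^M.$$
For small $\delta$, independent of $k$, this is exponentially smaller than $1/\sum_{w\le\delta n}\binom nw$.

The unconditioned statement, due to Gallager [2], follows in the same way from (8) with $\zeta=1$ and the first bound in (6). ∎

Together with Markov's inequality, Lemma 5 proves the last sentence of Theorem 3.

### 3.2. Lower bound on the exponent

Put $\theta=1-2\delta$, and take $\delta$ small enough that $\theta\ge\lambda$. On $\mathcal G$, any two non-constant codewords with $x'\ne\pm x$ satisfy
$$\mu^k,\ \mu'^k,\ c^k\le\theta^k. \tag{9}$$
This holds because $x$, $x'$ and $xx'$ are non-constant codewords. They are far from the all-plus word and, when $k$ is even, from the all-minus word.

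Decode by maximum likelihood among the non-constant words. Classify errors by the triple $(\mu,\mu',c)$ of the transmitted word and a competitor. There are polynomially many triples, and each determines $p_1$ and $p_2$. Using $\min(1,u)\le u^\rho$, the contribution of one triple to $\mathbb E[P_e1_{\mathcal G}]$ is at most
$$2e^{-NR}\sum_xp_1\int W(y|x)\left(\frac{p_2}{p_1}\sum_{x'}\frac{W(y|x')^s}{W(y|x)^s}\right)^\rho dy,$$
where both sums are restricted to that triple.

Draw $(X,Y)$ from $V^{\otimes N}$, and draw $X'$ independently from the posterior given $Y$. Since $1-s\rho=s$, Jensen's inequality bounds the last expression by
$$2e^{-NR}\,p_1^{1-\rho}p_2^\rho\,2^{n(1+\rho)}e^{-NE_0(\rho)}\;\mathbb P\big[(X,X')\text{ has the given triple}\big]^\rho .$$

The three statistics of $(X,X')$ are averages of $N$ independent variables in $[-1,1]$, with means $a$, $a$ and $b$. By Hoeffding's inequality, the probability is at most $e^{-Nd^2/2}$, where
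$$d=\max(|\mu-a|,\,|\mu'-a|,\,|c-b|).$$
Inserting (6) and using $1+u\le e^u$, we obtain
$$E_{k,j}\ge E_\infty(R)-\sup\left[mr\,(\mu^k+\rho\mu'^k+\rho c^k)-\tfrac12\rho d^2\right],$$
with the supremum taken over triples satisfying (9).

If $d\ge\theta^{k/3}$, the bracket is at most $3mr\theta^k-\rho\theta^{2k/3}/2$, which is below $-3mr\lambda^k$ for large $k$. Otherwise the triple is close to $(a,a,b)$, and the bracket is at most $mr[(1+\rho)a^k+\rho b^k]+o(\lambda^k)$. This proves the right-hand inequality in (4).

### 3.3. Upper bound on the exponent

Let $|\rho'-\rho|\le\lambda^{k/2}$. In this subsection $V$, $\pi$ and $T$ refer to $\rho'$. The corresponding order parameters $a'$ and $b'$ are close to $a$ and $b$, and all error terms are uniform in $\rho'$. Changing one symbol of the composition if necessary, we may assume that words of $T$ have an even number of negative spins.

Draw $X$ uniformly from $T$. Draw the layers conditionally on $X\in C$, and obtain $Y$ from $X$ through $V(y|x)$. Denote expectation in this experiment by $\mathbb E_*$. The probability $p_1$ is the same for all $x\in T$, so
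$$\mathbb E[P_e1_{\mathcal G}]\ge p_1|T|\;\mathbb E_*\big[1_{\mathcal G}\,|C|^{-1}P_e(C|X)\big]. \tag{10}$$

*Size of the code.* Fix $X=x$. On $\mathcal G$, all but at most four codewords $x'$ satisfy (9). Put $d=\max(|\mu'|,|c|)$. At most $2^ne^{-nd^2/2}$ words have given values of $\mu'$ and $c$. Also, (9) implies
$$\mu'^k+c^k\le2\theta^{k-2}d^2\le d^2/2$$
for large $k$. Summing $p_2/p_1$ and using (6) and (7) gives $\mathbb E_*[|C|1_{\mathcal G}]\le e^{N(R+o(\lambda^k))}$. By Markov's inequality and Lemma 5, with probability tending to one,
$$\mathcal G\text{ holds}\quad\text{and}\quad|C|\le e^{N(R+o(\lambda^k))}. \tag{11}$$

*Information carried by one layer.* Let $L$ be one layer, and let $\mathcal N$ be the number of partitions. Given $X$, the layer is uniform on $\mathcal Np_1^{1/j}$ of them. Thus
$$H(L|X)=\log\mathcal N+j^{-1}\log p_1 .$$

Quantise the channel output to finitely many values, and let $\hat h_i$ be the posterior mean under $V$ of bit $i$ given the quantised output of its symbol. The average of these means is still $a'$. A fine enough quantisation makes their mean square $\hat b$ close to $b$. Define
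$$F_B=\prod_{i\in B}\hat h_i,\qquad\Phi(L,Y)=\prod_{B\in L}\big(1+\tfrac12F_B\big),$$
and let $Z(Y)$ be the average of $\Phi(\cdot,Y)$ over all partitions. Gibbs' inequality gives
$$H(L|Y)\le\log\mathcal N+\mathbb E_*\log Z-\mathbb E_*\log\Phi .$$
By (5) and the law of large numbers,
$$\mathbb E_*\log Z\le\frac nk\cdot\frac{a'^k}2+o(n).$$

For the last term, apply Jensen's inequality given $(X,Y)$, and then apply (5) to the word $(X_i,\hat h_i)_{i\le n}$. This yields
$$-\mathbb E_*\log\Phi\le-j^{-1}\log p_1+\frac nk\log\mathbb E\,\frac{1+\Pi}{2(1+F/2)}+o(n).$$
Here $(\Pi,F)$ is the componentwise product of $k$ independent samples from the limiting empirical law of $(X_i,\hat h_i)$. Consequently $\mathbb E[\Pi|F]=F$, $\mathbb EF=a'^k$ and $\mathbb EF^2=\hat b^k$. For $|F|\le1$,
$$\frac{1+F}{1+F/2}=1+\frac F2-\frac{F^2/4}{1+F/2}\le1+\frac F2-\frac{F^2}6 .$$
Combining these estimates with (7),
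$$H(L|Y)-H(L|X)\le\frac nk\left[\log2-a^k-\frac{b^k}6+o(\lambda^k)\right]. \tag{12}$$

*Conclusion.* Given $X$, the layers are independent of each other and of $Y$. The information they carry about $X$, given $Y$, is therefore at most $j$ times (12). Together with (3), this gives
$$N^{-1}H(X|Y,C)\ge R+\Delta-E_0'(\rho')-o(\lambda^k),\qquad\Delta=mr\big(a^k+b^k/6\big).$$

Choose $\rho'$ so that $E_0'(\rho')=R+\Delta-\epsilon_k$, where $\epsilon_k=o(\lambda^k)$ strictly exceeds the error term. This choice is allowed, since $E_0''(\rho)<0$ implies $\rho'-\rho=O(\lambda^k)$.

Lemma 1 now applies, with (11) as the event $\mathcal A$. Substituting it into (10), and using (1) and (7), we find
$$E_{k,j}\le E_\infty(R+\Delta-\epsilon_k)-mr\,a^k+o(\lambda^k)=E_\infty(R)-\rho\Delta-mr\,a^k+o(\lambda^k).$$
This is the left-hand inequality in (4), and Theorem 3 is proved. ∎

## 4. Two solvable cases

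### 4.1. Binary-input channels

**Proposition 6.** *If $m=1$ and $R_{cr}<R<I$, then $b>0$ and $|a|\le b/4$. Hence $E_{k,j}<E_\infty(R)$ for all large $k$, whether or not the channel is symmetric.*

*Proof.* The posterior mean $h$ is not identically zero, because $I>0$. We have
$$W(y|\pm1)=A(y)^{1+\rho}\big(1\pm h(y)\big)^{1+\rho}.$$
Both densities integrate to one, so $\mathbb E_V(1+h)^{1+\rho}=\mathbb E_V(1-h)^{1+\rho}$.

Let $\varphi(v)=(1+v)^{1+\rho}-1-(1+\rho)v$. The function $\varphi''$ is positive and non-increasing. Thus $\varphi(v)/v^2$ is non-increasing, and $0\le\varphi(v)\le\varphi(-1)v^2=\rho v^2$ on $[-1,1]$. It follows that
$$2(1+\rho)|a|=\big|\mathbb E_V[\varphi(h)-\varphi(-h)]\big|\le\rho b .$$
Since $\rho<1$, this gives $|a|\le b/4$. ∎

At large connectivity and above the critical rate, the ordering reported in [1] therefore holds on every binary-input channel.

### 4.2. Weak signals in Gaussian noise

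Let $Y=\gamma f(X)+Z$, where $Z$ is standard normal and $f$ maps bit patterns to amplitudes. Consider the labellings
$$f_4=2x_1x_2+x_2,\qquad f_8=4x_1x_2+2x_2x_3+x_1x_2x_3 .$$
The first takes each value $\pm1,\pm3$ once; it is an anti-Gray labelling of four-level amplitude modulation. The second takes each value $\pm1,\pm3,\pm5,\pm7$ once.

**Theorem 7.** *Let $J$ be a compact subinterval of $(1/4,4/9)$ for $f_4$, or of $(1/4,1)$ for $f_8$. For all sufficiently small $\gamma>0$, every rate with $R/I\in J$ satisfies $R_{cr}<R<I$ and $a<-b<0$. At any such rate for which $r$ is rational with odd denominator, almost every Gallager code of large odd row weight has a larger exponent than almost every dense code.*

*Proof.* Write $\langle\cdot\rangle$ for the uniform average over inputs. Both labellings have $\langle f\rangle=0$. Expanding in $\gamma$,
$$2^mV(x|y)=1+s\gamma f(x)y+\tfrac12s\gamma^2(sy^2-1)\big(f(x)^2-\langle f^2\rangle\big)+O(\gamma^3).$$
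The output density of $V$ is the standard normal density times $1+O(\gamma^2)$. The remainders are bounded by the stated power of $\gamma$ times $e^{O(1+|y|)}$, so they may be integrated. Uniformly for $0\le\rho\le1$, equations (1) and (2) give
$$E_0'=\tfrac12s^2\gamma^2\langle f^2\rangle+O(\gamma^3),$$
$$a=-\frac{\rho s^2\gamma^2}{2m}\sum_i\langle x_if^2\rangle+O(\gamma^3),\qquad b=\frac{s^2\gamma^2}m\sum_i\langle x_if\rangle^2+O(\gamma^3).$$
In particular, $R/I=(1+\rho)^{-2}+O(\gamma)$.

Since $f_4^2=5+4x_1$, the first labelling has
$$a+b=\tfrac12(1-2\rho)s^2\gamma^2+O(\gamma^3).$$
Since $f_8^2=21+16x_1x_3+8x_3+4x_1$ and $f_8$ has no linear term, the second has
$$a+b=-2\rho s^2\gamma^2+O(\gamma^3).$$
The two intervals of rates correspond to $1/2<\rho<1$ and $0<\rho<1$. In both cases $a+b<0$ for small $\gamma$, and then $b\ge a^2>0$. Corollary 4 applies. ∎

The labelling matters. For the Gray map $f=2x_1+x_1x_2$, the same formulae give $a+b=(2-\rho)s^2\gamma^2+O(\gamma^3)$, which is positive.

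## 5. Codes of fixed connectivity

The gain does not require large $k$. The next result includes, for example, the $(5,3)$ ensemble.

**Theorem 8.** *For every odd $k$ and every $j$ with $3\le j<k$, there is a channel with finite input and output alphabets on which almost every $(k,j)$ Gallager code has a strictly larger exponent than almost every dense code of the same design rate.*

*Proof.* For small $\delta=\delta(k,j)$, almost every code belongs to $\mathcal G$. This follows from [2], or from (8) with $\zeta=1$, summed over $w\le\delta n$.

*The channel.* Let $R_b=(1-r)\log2$ be the rate per bit. For a small $\beta>0$, put
$$\kappa=R_b+\log\cosh\beta+\beta\tanh\beta,\qquad q_x=\exp\Big(-m\kappa-2\beta\sum_{i=1}^mx_i\Big)<1 .$$
The output is a random list of input symbols. It contains the transmitted symbol, and it contains each other symbol $x'$ independently with probability $q_{x'}$. Thus
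$$W(y|x)=P(y)\,1_{x\in y}/q_x,$$
where $P$ includes every symbol $x$ independently with probability $q_x$. We choose $\beta$ first and $m$ afterwards.

*Dense codes.* Jensen's inequality with respect to $P$ gives $E_0(\rho)\le m\,e(\rho)$, where
$$e(\rho)=\rho\kappa-(1+\rho)\log\cosh\frac{2\beta\rho}{1+\rho}.$$
This function is strictly concave, and $e'(1)=R_b$. Hence $e(\rho)-\rho R_b$ tends to $-\infty$, so $E_0'(\rho)<R$ for some $\rho$. Its maximum value is
$$D=e(1)-R_b=\beta\tanh\beta-\log\cosh\beta .$$
By Proposition 2, almost every dense code has exponent at most $mD$.

*A second bound on pairs.* Let $\omega$ be the empirical law of the bit pairs $z_i=(x_i,x_i')$. We claim that
$$p_2\lesssim e^{-MH(\omega)}. \tag{13}$$
Arrange one layer as an array with $n/k$ rows and $k$ columns. Any rearrangement of $z$ has $\prod_i\omega(z_i)=e^{-nH(\omega)}$. Some column can therefore be deleted so that the product over the remaining entries is at least $e^{-(1-1/k)nH(\omega)}$. At most $e^{(1-1/k)nH(\omega)}$ partial arrays have this property, and the parity checks determine the deleted column. So at most $k\,e^{(1-1/k)nH(\omega)}$ rearrangements satisfy the layer, out of $\gtrsim e^{nH(\omega)}$ in total. This proves (13).

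*Gallager codes.* The Bhattacharyya coefficient of two symbols is at most $\sqrt{q_xq_{x'}}+1_{x=x'}$. Insert this in the union bound and expand the product over the $N$ symbols.

Let $\phi$ be the fraction of symbols at which the first term is chosen. On $\mathcal G$ we have $\phi\ge\delta$, because the two words agree elsewhere. Let $\tau$ be the empirical law of bit pairs in the chosen symbols, and let $\tau_0$ be that in the others, which is supported on equal pairs. Then $\omega=\phi\tau+(1-\phi)\tau_0$, and
$$\mathbb E[P_e1_{\mathcal G}]\lesssim2^Ne^{n\sup G},$$
where
$$G=\phi\big[H(\tau)-\kappa-\beta\,\mathbb E_\tau(x+x')\big]+(1-\phi)H(\tau_0)-R_b+r\Psi .$$
By (6) and (13), we may take $\Psi$ to be the smaller of $-H(\omega)$ and $\log[(1+\mu^k+\mu'^k+c^k)/4]$. The function $G$ does not depend on $m$.

First set $\beta=0$ and use $\Psi\le-H(\omega)$. Concavity of entropy gives
$$G\le(1-r)\big[\phi H(\tau)+(1-\phi)H(\tau_0)-(1+\phi)\log2\big]\le0 .$$
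For $\phi\ge\delta$, equality in both steps requires $\phi=1$ and $\tau$ uniform. The bound obtained with $-H(\omega)$ is continuous in all variables. By compactness, outside any fixed neighbourhood of this equality set, $G$ stays below a negative constant for all small $\beta$.

Inside the neighbourhood, use the other bound on $\Psi$. Let $\sigma$ be the law of two independent spins of mean $-t$, where $t=\tanh\beta$. Then
$$H(\tau)-\beta\,\mathbb E_\tau(x+x')=2\log(2\cosh\beta)-\mathrm{KL}(\tau\|\sigma).$$
Since $H(\tau_0)\le\log2$, we obtain
$$G\le-D-(1-\phi)\big(r\log2-O(\beta^2)\big)-\phi\,\mathrm{KL}(\tau\|\sigma)+r(\mu^k+\mu'^k+c^k).$$

Put $d=1-\phi+\|\tau-\sigma\|_1$. By Pinsker's inequality, the two middle terms sum to at most $-c_1d^2$, with $c_1>0$ independent of $\beta$. The triple $(\mu,\mu',c)$ lies within $2d$ of $(-t,-t,t^2)$ in each coordinate. As $k$ is odd,
$$G\le-D-2rt^k-c_1d^2+O\big(t^{k-1}d+d^k+t^{2k}\big).$$
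In a small enough neighbourhood, the term $d^k$ is absorbed by $c_1d^2/2$. Maximising over $d$ then gives $G\le-D-2rt^k+O(t^{2k-2})$.

We can therefore fix $\beta>0$ so that $\sup G\le-D-rt^k$. It follows that
$$E_{k,j}\ge m(D+rt^k)-\log2,$$
which exceeds $mD$ once $m$ is large. Markov's inequality passes the bound to almost every code. ∎

## 6. Discussion

The infinite-connectivity exponent is not a general upper limit for regular Gallager codes. At large connectivity, under the assumptions of Theorem 3, the average exponent exceeds it exactly when the row weight is odd and $a\le-b$. When $a<-b$, the excess is asymptotic to $(1+\rho)mr|a|^k$, so the bounds also show how much this mechanism can give.

None of this contradicts the results of [1] on the BSC, where $a=0$. The gain needs at least two bits per channel use and a channel on which the bits are biased in the dominant error events. It is exponentially small in $k$ and concerns optimal decoding, so we claim no practical advantage over shaping.

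Our upper bounds for Gallager codes concern the expurgated average. They leave open how much more can be obtained by selecting the best matrices, which is the sense of the reliability exponent in [1]. We have also determined the coefficient of $b^k$ only to within a factor of six.

## References

[1] N S Skantzos, J van Mourik, D Saad and Y Kabashima (2003) Average and reliability error exponents in low-density parity-check codes, arXiv:cond-mat/0304520

[2] R G Gallager (1963) *Low-Density Parity-Check Codes*, MIT Press

[3] G Miller and D Burshtein (2001) *IEEE Trans. Inf. Theory* **47** 2696

[4] A Bennatan and D Burshtein (2004) *IEEE Trans. Inf. Theory* **50** 417

[5] R G Gallager (1973) *IEEE Trans. Inf. Theory* **19** 244

[6] Y Domb, R Zamir and M Feder (2013) The random coding bound is tight for the average linear code or lattice, arXiv:1307.5524

[7] E M Gabidulin (1967) *Problems Inform. Transmission* **3**(2) 43

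[8] C-C Wang, S R Kulkarni and H V Poor (2005) Density evolution for asymmetric memoryless channels, arXiv:cs/0509014

[9] G Caire, G Taricco and E Biglieri (1998) *IEEE Trans. Inf. Theory* **44** 927

[10] J Körner and K Marton (1988) *European J. Combin.* **9** 523

[11] S Li and M Shi (2026) The probabilistic bound for perfect hashing is sharp only for binary alphabets, arXiv:2611.08230

[12] R G Gallager (1968) *Information Theory and Reliable Communication*, Wiley

[13] E A Haroutunian (1968) *Probl. Peredachi Inf.* **4**(4) 37
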